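# Beyond Streaming PCA: One Pass Matches Matrix Bernstein for Every Dimension-Free Matrix Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain, Jin, Kakade, Netrapalli and Sidford showed that one pass and $O(d)$ space suffice to estimate a top eigenvector as accurately as matrix Bernstein and Wedin's theorem guarantee for the batch method. We show that this is an instance of a general law.

Let $F$ be any function of several square matrices that respects direct sums and orthogonal changes of basis, and let $\omega$ be its modulus of continuity. From $\max\{\mathcal V/\epsilon^2,R/\epsilon\}$ independent samples with variance $\mathcal V$ and mean $\Sigma$ of norm at most $R$, a one-pass algorithm estimates $F(\Sigma)b$ with error $O(\omega(\epsilon))$. When the first term dominates, no estimator improves on this by more than an absolute constant in the worst case, whatever its memory.

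The algorithm stores a number of vectors that is independent of $d$ and $\mathcal V$. This number can be exponential in $R/\epsilon$, but it is $O(s)$ for every rational formula of size $s$. It is logarithmic for isolated eigenvectors of nonsymmetric matrices, and polylogarithmic for projection onto the top $k$ principal components, for every $k$. The proof shows that every perturbation bound follows from an algebraic identity, and that every such identity can be run as a streaming algorithm.

## 1 Introduction

Many estimators are built in two steps: average a collection of random matrices, then solve a linear algebra problem for the average. PCA, canonical correlation analysis, whitening and least squares all have this form. Their analysis also has two steps. Matrix Bernstein [31] bounds the error in the average, and a perturbation theorem bounds its effect on the answer.

Storing the average takes $d^2$ space. For the top eigenvector of a positive semidefinite matrix, Jain et al. [18] proved that this is unnecessary: Oja's algorithm [26] stores one vector and essentially matches the batch guarantee. They hoped that the analysis would extend to the many variants of PCA. Several variants have since been treated, each by its own argument. We study all problems of the following kind at once.

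**Definition 1 (Matrix problem).** Let $\Omega$ be a set of tuples $X=(X_1,\dots,X_m)$ of real $d\times d$ matrices, where $d$ may vary and $\|X\|:=\max_j\|X_j\|_2\le R$. Let $F$ assign a $d\times d$ matrix to each such tuple. We call $(\Omega,F)$ a *matrix problem* if $\Omega$ is closed under direct sums and orthogonal conjugation, and
$$F(X\oplus Y)=F(X)\oplus F(Y),\qquad F(OXO^\top)=OF(X)O^\top .$$
Its *modulus* is
$$\omega(\epsilon)=\sup\{\|F(X)-F(Y)\|_2:\ X,Y\in\Omega\text{ of equal dimension},\ \|X-Y\|\le\epsilon\}.$$

The set $\Omega$ records a promise, such as an eigenvalue gap, and $\omega$ is the best dimension-free perturbation bound under that promise. We assume neither convexity nor smoothness. Examples include matrix functions, pseudoinverses, polar factors, projectors onto spectral subspaces, geometric means, and solutions of Lyapunov and Riccati equations. PCA corresponds to the projector onto the eigenvalues above a threshold.

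**Definition 2 (Streaming estimation).** We are given a unit vector $b$, followed by independent random tuples $A^{(1)},\dots,A^{(n)}$ with common mean $\Sigma\in\Omega$. Each matrix $N=A^{(i)}_j-\Sigma_j$ satisfies
$$\max\{\|\mathbb E NN^\top\|_2,\ \|\mathbb E N^\top N\|_2\}\le\mathcal V .$$
The goal is to output an estimate $f$ of $F(\Sigma)b$. Its *error* is $(\mathbb E\|f-F(\Sigma)b\|^2)^{1/2}$.

This is the variance assumption of [18]. Our algorithms do not need the samples to be bounded. The benchmark is the following standard result.

**Theorem 1.1 (Batch estimation).**

1. Suppose also that $\|A^{(i)}-\Sigma\|\le\mathcal M$ almost surely, and put $\ell=\log(2md/\delta)$. With probability $1-\delta$, the empirical mean determines $F(\Sigma)$ in spectral norm to within $\omega\big(C\sqrt{\mathcal V\ell/n}+C\mathcal M\ell/n\big)$.
2. Every estimator has worst-case error at least $\frac13\omega(\sqrt{\mathcal V/n})$, even for identically distributed samples with $\mathcal M=2\sqrt{\mathcal V}$.

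Here the worst case is over the dimension, $\Sigma$, $b$ and the sample distribution. We ask:

> *For which matrix problems can a single pass, storing only vectors, match matrix Bernstein combined with the best perturbation theorem?*

The answer is all of them.

**Theorem 1.2 (Every matrix problem).** Let $(\Omega,F)$ be a matrix problem, let $\epsilon>0$, and let $n\ge\max\{\mathcal V/\epsilon^2,R/\epsilon\}$. There is a one-pass algorithm with error at most $C\omega(\epsilon)$, where $C$ is an absolute constant. With $s=(2m+1)^{R/\epsilon}$, it stores $O(s)$ vectors in $\mathbb R^d$ and multiplies each sample by $O(s)$ of them.

In particular, if $n\ge R^2/\mathcal V$, the best worst-case errors satisfy
$$\tfrac13\,\omega\big(\sqrt{\mathcal V/n}\big)\ \le\ \text{batch error}\ \le\ \text{streaming error}\ \le\ C\,\omega\big(\sqrt{\mathcal V/n}\big).$$

For a fixed problem and accuracy the space is $O(d)$, however noisy the samples are. The factor $s$ is large, and Section 4.5 shows that iterations on vectors cannot avoid an exponential factor in this generality. For problems with a short formula, the factor is small.

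A *formula of size $s$* is an expression built from the $X_j$, the $X_j^\top$ and scalars by sums, products and inverses, with $s$ occurrences of variables.

**Theorem 1.3 (Formulas).** Let $(\Omega,F)$ be a matrix problem given by a formula of size $s$ whose inverses all exist on $\Omega$. Let
$$L=\sup_{X\in\Omega}\ \sup_{\|H\|\le1}\|DF(X)[H]\|_2$$
be its condition number. There is a one-pass algorithm using $O(sd+s^2)$ space and at most $s$ matrix–vector products per sample whose error is at most
$$CL\left(\sqrt{\frac{\mathcal V}{n}}+\frac Rn\right).$$

The error does not depend on $s$ or on the conditioning of the intermediate expressions, which may be unbounded on $\Omega$.

Our third result returns to eigenvectors. Let $v$ be a unit eigenvector of a real matrix $\Sigma$ with real eigenvalue $\lambda$, and let the columns of $V_\perp$ be an orthonormal basis of $v^\perp$. The sensitivity of $v$ is governed by Stewart's separation [30],
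$$\mathrm{sep}=\sigma_{\min}\big(V_\perp^\top(\Sigma-\lambda I)V_\perp\big).$$
For symmetric $\Sigma$, this is the distance from $\lambda$ to the other eigenvalues.

**Theorem 1.4 (Isolated eigenvectors).** Let $d\ge2$ and $\|\Sigma\|_2\le R$, with $\Sigma$ not necessarily symmetric. Suppose we know numbers $0<g\le\mathrm{sep}$ and $\mu$ with $|\mu-\lambda|\le g/3$. If
$$n\ge C\left(\frac{\mathcal V\log^2d}{g^2}+\frac{R\log^{3/2}d}{g}\right),$$
then a one-pass algorithm storing $O(\log n)$ vectors outputs $w$ such that, with probability at least $3/4$,
$$\sin^2(w,v)\le C\left(\frac{\mathcal V}{g^2n}+\frac{R^2}{g^2n^2}\right).$$

Thus the leading rate of [18] requires neither symmetry nor an extreme eigenvalue.

All three theorems come from one iteration. Write $X_{m+j}=X_j^\top$ and $X_0=0$. Given labels $j(1),\dots,j(s)\in\{0,\dots,2m\}$ and a list $z=(w_1,\dots,w_s,w'_1,\dots,w'_s)$ of vectors in $\mathbb R^d$, define
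$$\mathcal L(X)z=\big(X_{j(i)}w_i-Rw_i'\big)_{i\le s}.$$

**Algorithm 1 (Streaming evaluation).**

*Parameters:* labels $j(i)$, a subspace $\mathcal S\subseteq\mathbb R^{2s}$, vectors $\zeta,\kappa\in\mathbb R^{2s}$, and a scalar $\alpha$. Let $\Pi$ be the orthogonal projector onto $\mathcal S\otimes\mathbb R^d$.

1. Set $K=\lfloor R/(2\epsilon)\rfloor$, $\eta=1/(2R)$, $z_0=\zeta\otimes b$ and $y_0=0$.
2. Divide the stream into $2K$ batches of size $\lfloor n/(2K)\rfloor$, with means $\bar A^{(1)},\dots,\bar A^{(2K)}$.
3. For $t=1,\dots,K$, set
$$y_t=y_{t-1}+\eta\,\mathcal L(\bar A^{(2t-1)})z_{t-1},\qquad z_t=z_{t-1}-\eta\,\Pi\,\mathcal L(\bar A^{(2t)})^\top y_t .$$
4. Output $\alpha b+(\kappa^\top\otimes I)\bar z$, where $\bar z=\frac1K\sum_{t<K}z_t$.

If $K=0$, skip steps 2 and 3 and use $\bar z=z_0$.

The batch means are never formed. Their products with stored vectors are accumulated entry by entry. The parameters depend on the problem and the accuracy, but not on $d$ or the data. In Theorems 1.2 and 1.3 we prove only that suitable parameters exist. In the spectral applications they come from explicit identities. We count real numbers and arithmetic operations throughout.

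### 1.1 Comparison with Existing Results

The table lists our guarantees for $\epsilon=\max\{\sqrt{\mathcal V/n},R/n\}$. The batch method stores the equivalent of $md$ vectors in every row.

| Problem | Error, up to constants | Vectors stored, up to constants |
|---|---|---|
| Any matrix problem (Theorem 1.2) | $\omega(\epsilon)$ | $(2m+1)^{R/\epsilon}$ |
| Formula of size $s$ (Theorem 1.3) | $L\epsilon$ | $s$ |
| Isolated eigenvector (Theorem 1.4) | $\epsilon/g$ | $\log n$ |
| Any function of a symmetric matrix (Theorem 4.2) | $\omega(\epsilon)$ | $1+R/\epsilon$ |
| Top-$k$ projection with gap $g$ (Theorem 4.2) | $\epsilon/g$ | $\log(2+R/g)\log(2n)$ |

The closest results are the successors of [18]. They cover several components and gap-free guarantees [3, 16, 17], Markovian data [22], averaging [28], generalized eigenvectors [5], and oblivious adversarial streams [6]. Each concerns the extreme eigenvalues of a symmetric problem. To our knowledge, no earlier theorem compares streaming and batch estimation over a class as general as Definition 1.

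For an example, take $A^{(i)}=a_ia_i^\top$ with $\|a_i\|\le1$, so that we may use $\mathcal V=R=\lambda_1$. Suppose there is a gap $g$ at a known location after the $k$th eigenvalue. Projecting a vector onto the top $k$ components with block Oja requires $dk$ space, which is quadratic when $k=d/2$. Methods that avoid computing the components [15, 19] revisit the data. Theorem 4.2 achieves error $\delta$ in one pass from $O(\lambda_1/(g\delta)^2)$ samples, storing polylogarithmically many vectors.

Our optimality statement is for the worst distribution with a given variance. It does not assert that streaming matches the batch method on each distribution. For instance, in the Gaussian spiked model, Oja's algorithm has its phase transition at $n\asymp d\log d$, while batch PCA has its transition at $n\asymp d$ [12].

### 1.2 Additional Related Work

**Operator theory.** Functions that respect direct sums and changes of basis are the subject of free function theory [2, 21]. For functions of one self-adjoint operator, the passage from perturbation bounds to commutator bounds, and from there to factorizations of divided differences, is classical; see [1]. Section 4.1 follows that route for tuples on arbitrary domains. Lemma 3.1 is a linear version of the lurking isometry argument of realization theory [2].

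**Quantum query complexity.** Our plan is modeled on the theorem that a solution of the adversary semidefinite program can be converted into a quantum algorithm [4, 23]. Our certificates play the role of those solutions. No quantum result is used in the proofs.

**Stochastic approximation.** One-pass methods are known to compete with batch estimators in stable linear systems and strongly convex problems [14, 29]. Algorithm 1 is a stochastic primal–dual iteration of a familiar type [7, 8, 20]. The new step is the construction of the linear system to which it is applied. The use of a modulus of continuity to describe minimax risk goes back to Donoho and Liu [13].

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $[B,Z]=BZ-ZB$. The letter $C$ and the notation $O(\cdot)$ refer to absolute constants. For a random matrix $M$, put
$$\|M\|_{\rm v}=\max\{\|\mathbb EM^\top M\|,\ \|\mathbb EMM^\top\|\}^{1/2}.$$

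### 1.4 Paper Organization

Section 2 collects the tools and proves Theorem 1.1. Section 3 introduces certificates and states the main technical theorem, which converts a certificate into an algorithm. Section 4 constructs certificates and derives the main results. Section 5 proves the technical theorem, and Section 6 lists open questions.

## 2 Preliminaries

**Lemma 2.1 (Basic inequalities).**

1. $\|\cdot\|_{\rm v}$ is a seminorm, is invariant under transposition, and satisfies $\mathbb E\|Mb\|^2\le\|M\|_{\rm v}^2\|b\|^2$.
2. If $M$ and $N$ are independent, then $\|MN\|_{\rm v}\le\|M\|_{\rm v}\|N\|_{\rm v}$.
3. If $M_0$ is deterministic and $M_1,M_2,\dots$ are martingale differences, then $\|\sum_tM_t\|_{\rm v}^2\le\sum_t\|M_t\|_{\rm v}^2$.
4. $\|\sum_iU_iD_iW_i\|\le\|\sum_iU_iU_i^\top\|^{1/2}\cdot\max_i\|D_i\|\cdot\|\sum_iW_i^\top W_i\|^{1/2}$.

*Proof.* For the first part, $\|\mathbb EM^\top M\|^{1/2}$ is the supremum of $(\mathbb E\|Mb\|^2)^{1/2}$ over unit vectors $b$. The second follows from $\mathbb EN^\top M^\top MN\preceq\|M\|_{\rm v}^2\,\mathbb EN^\top N$ and the same inequality for the transposed product. In the third, all cross terms have mean zero. For the fourth, write the sum as a block row times a block diagonal matrix times a block column. ∎

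We use one result from operator algebras.

**Lemma 2.2 (Factorization).** Let $\mathcal E$ be a linear space of tuples $E=(E_0,\dots,E_p)$ of real $N\times N$ matrices, and let $\phi:\mathcal E\to\mathbb R^{N\times N}$ be linear. Suppose that for every $k$ and every $k\times k$ array $(E^{ab})$ of elements of $\mathcal E$, the corresponding block matrices satisfy
$$\big\|[\phi(E^{ab})]_{a,b}\big\|\le L\max_j\big\|[E^{ab}_j]_{a,b}\big\|.$$
Then there are finitely many labels $j(i)$ and real matrices $U_i,W_i$ such that
$$\phi(E)=\sum_iU_iE_{j(i)}W_i,\qquad \Big\|\sum_iU_iU_i^\top\Big\|\le L^2,\qquad\Big\|\sum_iW_i^\top W_i\Big\|\le1 .$$

*Proof.* We use the extension and representation theorems of Wittstock, Haagerup and Paulsen [27, Theorems 8.2 and 8.4]. They concern a linear map from a subspace of a unital $C^*$-algebra $\mathfrak A$ into $\mathbb C^{N\times N}$ whose completely bounded norm is at most $L$. Such a map has the form $E\mapsto U\pi(E)W$, where $\pi$ is a $*$-representation of $\mathfrak A$, $\|U\|\le L$ and $\|W\|\le1$.

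Replacing $B+iB'$ by $\left(\begin{smallmatrix}B&-B'\\B'&B\end{smallmatrix}\right)$ preserves norms. Hence the complexification of $\phi$ has completely bounded norm at most $L$, with $\mathfrak A=\bigoplus_{j=0}^p\mathbb C^{N\times N}$. Restrict $\pi$ to the finite-dimensional invariant subspace generated by the range of $W$. There it is a finite direct sum of representations $E\mapsto E_j$. This gives the conclusion with complex $U_i,W_i$.

For real $E$, take real parts, so that each term becomes two real terms. The bounds persist because
$$\operatorname{Re}U\operatorname{Re}U^\top+\operatorname{Im}U\operatorname{Im}U^\top=\operatorname{Re}(UU^*),$$
and similarly for $W$. ∎

*Proof of Theorem 1.1.* By matrix Bernstein [31, Theorem 1.6] and a union bound, the empirical mean is within $\rho=O(\sqrt{\mathcal V\ell/n}+\mathcal M\ell/n)$ of $\Sigma$ with probability $1-\delta$. Any $X\in\Omega$ within $\rho$ of the empirical mean then satisfies $\|F(X)-F(\Sigma)\|\le\omega(2\rho)$.

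For the lower bound, take $X,Y\in\Omega$ with $\|X-Y\|\le\sqrt{\mathcal V/n}$. Choose a unit vector $b$ attaining $\Delta=\|F(X)-F(Y)\|$. Draw samples
$$A=\tfrac12(X+Y)+\xi\sqrt n\,(Y-X),$$
where $\xi$ is a random sign with mean $-1/(2\sqrt n)$ or $1/(2\sqrt n)$. The mean of $A$ is then $X$ or $Y$. Its variance is at most $\mathcal V$, and its deviation from the mean is at most $2\sqrt{\mathcal V}$.

The two laws $p,q$ of the $n$ signs satisfy $(\sum\sqrt{pq})^2=(1-\frac1{4n})^n\ge\frac34$. By Cauchy–Schwarz, the two squared errors of any estimator sum to at least
$$\Delta^2\sum\frac{pq}{p+q}\ \ge\ \frac{\Delta^2}2\Big(\sum\sqrt{pq}\Big)^2\ \ge\ \frac38\Delta^2 .$$
One of the two errors is therefore at least $\Delta/3$. Take the supremum over $X$ and $Y$. ∎

## 3 Approach

The natural way to compute $F(\Sigma)b$ from a stream is to take an iterative method for $F$ and feed it fresh samples. The error then depends on the stability of that method, which may be much worse than the stability of $F$. A general $F$ does not even come with an iterative method. We therefore start from the perturbation bound itself.

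Consider the inverse. Its perturbation bound follows from the identity
$$X^{-1}Z-ZY^{-1}=-X^{-1}(XZ-ZY)Y^{-1}$$
at $Z=I$. The following definition abstracts this argument.

**Definition 3 (Certificate).** An *$(L,\epsilon)$-certificate of width $s$* for $F$ on a nonempty set $\Omega'\subseteq\Omega$ consists of labels $j(1),\dots,j(s)\in\{0,\dots,2m\}$ and square-matrix-valued functions $U_i,W_i$ on $\Omega'$ with two properties.

First, for all $X,Y\in\Omega'$, of any dimensions $d,d'$, and all $Z\in\mathbb R^{d\times d'}$,
$$F(X)Z-ZF(Y)=\sum_{j(i)\ne0}U_i(X)\big(X_{j(i)}Z-ZY_{j(i)}\big)W_i(Y)+\epsilon\sum_{j(i)=0}U_i(X)\,Z\,W_i(Y).\tag{1}$$
Second, everywhere on $\Omega'$,
$$\Big\|\sum_iU_iU_i^\top\Big\|\le L^2,\qquad\Big\|\sum_iW_i^\top W_i\Big\|\le1.\tag{2}$$

Setting $Z=I$ and using Lemma 2.1 gives $\|F(X)-F(Y)\|\le L\max\{\epsilon,\|X-Y\|\}$. So a certificate is a proof of a perturbation bound.

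The constants of certificates add. Suppose the terms of (1) fall into groups, and group $h$ satisfies (2) with constant $L_h$. Put $L=\sum_hL_h$. Multiplying the $W_i$ of group $h$ by $\sqrt{L_h/L}$, and dividing its $U_i$ by the same number, gives (2) with constant $L$.

The next lemma turns a certificate into a linear system. The system has a short solution, and every short approximate solution gives a good estimate of $F(X)b$.

**Lemma 3.1 (Linearization).** An $(L,\epsilon)$-certificate of width $s$ on $\Omega'$ determines parameters $\mathcal S,\zeta,\kappa,\alpha$, with $\zeta\perp\mathcal S$, such that the following hold for every $X\in\Omega'$ and $b\in\mathbb R^d$. Write $\mathcal Z_b=\zeta\otimes b+\mathcal S\otimes\mathbb R^d$.

1. There is a matrix $Z_*$, depending on $X$ but not on $b$, with $\|Z_*\|\le\sqrt2$, $Z_*b\in\mathcal Z_b$ and $\mathcal L(X)Z_*=0$.
2. Every $z\in\mathcal Z_b$ satisfies
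$$F(X)b-\alpha b-(\kappa^\top\otimes I)z=U(X)\big(\mathcal L(X)z+\epsilon Jz\big),\tag{3}$$
where $U=[U_1\ \cdots\ U_s]$ and $Jz=(w_i\mathbf 1_{j(i)=0})_{i\le s}$.

*Proof.* Let $\mathcal R\subseteq\mathbb R\times\mathbb R\times\mathbb R^{2s}$ be the span of the tuples
$$\Big(p^\top q,\ \ p^\top F(Y)q,\ \ \big(p^\top W_i(Y)q\big)_i,\ \ \big(p^\top Y_{j(i)}W_i(Y)q/R\big)_i\Big),$$
over all $Y\in\Omega'$ and all vectors $p,q$ of the matching dimension.

For $h\in\mathbb R^d$, substitute $Z=hp^\top$ in (1) and multiply on the right by $q$. This shows that
$$F(X)b-f=U(X)\big(\mathcal L(X)z+\epsilon Jz\big)\tag{4}$$
whenever $(b,f,z)$ is one of the spanning tuples tensored with $h$. By linearity, (4) holds on all of $\mathcal R\otimes\mathbb R^d$.

In particular, $(0,f,0)\in\mathcal R$ forces $f=0$. So there are $\alpha$ and $\kappa$ with $f=\alpha\beta+\kappa^\top\sigma$ for every $(\beta,f,\sigma)\in\mathcal R$.

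Let $\mathcal S$ be the set of $\sigma$ that occur with $\beta=0$. Those that occur with $\beta=1$ form a translate of $\mathcal S$, which is nonempty because we may take $p=q$ to be a unit vector. Let $\zeta$ be its shortest element. Then (4) gives (3).

Finally, set
$$Z_*b=\Big(\big(W_i(X)b\big)_i,\ \big(X_{j(i)}W_i(X)b/R\big)_i\Big).$$
Take $Y=X$ and $q=b$, and let $p$ range over the coordinate vectors. This shows that $Z_*b\in\mathcal Z_b$. The identity $\mathcal L(X)Z_*=0$ is immediate, and the norm bound follows from (2) and $\|X\|\le R$. ∎

The system in Lemma 3.1 may be singular or badly conditioned. This does no harm, because (3) requires only a small residual. An averaged primal–dual iteration produces one at a rate that does not depend on conditioning.

As in [18], we analyze the iteration as a random linear operator acting on its starting vector. The output of Algorithm 1 is $\widehat Fb$, where $\widehat F$ is a random matrix that does not depend on $b$.

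**Theorem 3.2 (Convergence of Algorithm 1).** Suppose $F$ has an $(L,\epsilon)$-certificate of width $s$ on $\Omega'$, that $\Sigma\in\Omega'$, and that $n\ge\max\{\mathcal V/\epsilon^2,R/\epsilon\}$. With the parameters of Lemma 3.1, Algorithm 1 satisfies
$$\|\widehat F-F(\Sigma)\|_{\rm v}\le CL\epsilon .$$
It uses $O(sd+s^2)$ space, at most $s$ matrix–vector products per sample, and $O(s^2d)$ further operations per batch.

The proof is in Section 5. The conclusion controls both $\widehat F$ and its transpose, which we will need to extract eigenvectors.

## 4 Main Results

### 4.1 Every perturbation bound has a certificate

**Theorem 4.1.** Let $(\Omega,F)$ be a matrix problem with $\omega(\epsilon)<\infty$, and put $L=\frac54\omega(\epsilon)/\epsilon$. Then $F$ has an $(L,\epsilon)$-certificate on every finite nonempty set $\Omega'\subseteq\Omega$.

*Proof.* We first show that every $X\in\Omega$ and every square matrix $Z$ of the same dimension satisfy
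$$\|[F(X),Z]\|\le L\max\Big\{\epsilon\|Z\|,\ \max_{1\le j\le2m}\|[X_j,Z]\|\Big\}.\tag{5}$$
Scale $Z$ so that the maximum equals $\epsilon$. Define
$$X'=X\oplus X,\qquad S=\begin{pmatrix}0&Z\\-Z^\top&0\end{pmatrix},\qquad T=I+S/2,\qquad O=2T^{-1}-I.$$
Since $S$ is skew-symmetric and $\|S\|\le1$, the matrix $O$ is orthogonal, and the singular values of $T$ lie in $[1,\sqrt{5/4}]$. Every matrix $B$ satisfies $[B,O]=-T^{-1}[B,S]T^{-1}$. Hence
$$\tfrac45\|[B,S]\|\le\|OBO^\top-B\|\le\|[B,S]\|.\tag{6}$$

The nonzero blocks of $[X_j',S]$ are $[X_j,Z]$ and $[X_j^\top,Z]^\top$. So (6) gives $\|OX'O^\top-X'\|\le\epsilon$. Both tuples lie in $\Omega$, and therefore $\|OF(X')O^\top-F(X')\|\le\omega(\epsilon)$. The matrix $[F(X),Z]$ is a block of $[F(X'),S]$, so the left inequality in (6) proves (5).

Now let $X$ be the direct sum of all members of $\Omega'$, and define
$$\phi\big(\epsilon Z,[X_1,Z],\dots,[X_{2m},Z]\big)=[F(X),Z].$$
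Inequality (5), applied to the direct sum of $k$ copies of $X$, is exactly the hypothesis of Lemma 2.2 for $k\times k$ arrays. That lemma provides matrices $U_i,W_i$.

For $Y\in\Omega'$, let $U_i(Y)$ and $W_i(Y)$ be their diagonal blocks in the position of $Y$. Take $Z$ supported on a single block, and read off that block of the factorization. This gives (1). Passing to diagonal blocks cannot increase the norms in (2). ∎

The width in Theorem 4.1 may grow with $\Omega'$. The number of iterations does not, and this bounds the space.

*Proof of Theorem 1.2.* We may assume $\omega(\epsilon)<\infty$. For any choice of parameters, the operator computed by Algorithm 1 has the form
$$\widehat F_c=\sum_{u\in\{0,\dots,2m\}^{2K}}c_u\,B^{(2K)}_{u_{2K}}\cdots B^{(1)}_{u_1},$$
where the $c_u$ are scalars, $B^{(t)}_0=I$, and $B^{(t)}_j=\bar A^{(t)}_j$ for $j\ge1$.

Conversely, for any $c$, one pass computes $\widehat F_cb$ by storing every partial product applied to $b$. This takes $O((2m+1)^{2K})$ vectors, and $2K\le R/\epsilon$. It remains to find a single $c$ that works for all inputs.

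For a sample law $\mathcal D$ allowed by Definition 2, let
$$G_{\mathcal D}=\big\{c:\ \|\widehat F_c-F(\Sigma)\|_{\rm v}\le\tfrac54C\omega(\epsilon)\big\},$$
with $C$ from Theorem 3.2. These sets are closed. By Theorems 4.1 and 3.2, any finitely many of them intersect.

Each $\mathcal D$ defines a finite seminorm $c\mapsto\|\widehat F_c\|_{\rm v}$. Let $\mathcal N$ be the common kernel of these seminorms. Every $G_{\mathcal D}$ is invariant under translation by $\mathcal N$. Since $c$ ranges over a finite-dimensional space, $\mathcal N$ is already the common kernel for finitely many laws. The intersection of their sets $G_{\mathcal D}$ with $\mathcal N^\perp$ is bounded, hence compact. By the finite intersection property, some $c$ lies in every $G_{\mathcal D}$.

For the final assertion, take $\epsilon=\sqrt{\mathcal V/n}$. Then $R/\epsilon\le n$ whenever $n\ge R^2/\mathcal V$, and Theorem 1.1 supplies the lower bound. ∎

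### 4.2 Formulas

*Proof of Theorem 1.3.* Assume $L<\infty$. We construct a certificate on all of $\Omega$ with constant $L$, width $s$, and no term labeled $0$. The result then follows from Theorem 3.2 with $\epsilon=\max\{\sqrt{\mathcal V/n},R/n\}$.

*An identity with $s$ terms.* For a formula $G$, write $\Delta G=G(X)Z-ZG(Y)$. This operation is additive, vanishes on scalars, and satisfies
$$\Delta(GG')=G(X)\,\Delta G'+\Delta G\;G'(Y),\qquad\Delta(G^{-1})=-G(X)^{-1}\,\Delta G\;G(Y)^{-1}.$$
Differentiation obeys the same rules with $Y=X$. By induction, there are formulas $U_i^0,W_i^0$, one pair for each occurrence of a variable, that satisfy (1) and
$$DF(X)[H]=\sum_{i\le s}U_i^0(X)H_{j(i)}W_i^0(X).$$
They need not satisfy (2).

Let $\mathcal U_j$ and $\mathcal W_j$ be the spans of the functions $U_i^0$ and $W_i^0$ with $j(i)=j$. These spaces are finite-dimensional, so restriction to some finite set $\Omega_0\subseteq\Omega$ is injective on each of them.

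*An identity with the right norms.* Take a finite set $\Omega'\supseteq\Omega_0$, and let $X$ be the direct sum of its members. Given arbitrary matrices $E_1,\dots,E_{2m}$, put
$$H_j=\begin{pmatrix}0&E_j\\E_{m+j}^\top&0\end{pmatrix}\quad(j\le m).$$
The upper right block of $DF(X\oplus X)[H]$ is $\phi(E)=\sum_iU^0_i(X)E_{j(i)}W^0_i(X)$. Hence $\|\phi(E)\|\le L\max_j\|E_j\|$.

The same argument applies to the direct sum of $k$ copies of $X$. So Lemma 2.2 gives a second representation of $\phi$, by matrices $U_i,W_i$ that satisfy (2). A map $E\mapsto\sum UEW$ determines the tensor $\sum U\otimes W$. For each label $j$, the two representations therefore give the same tensor.

*Removing terms.* Suppose the $U_i$ with label $j$ are linearly dependent, or the $W_i$ with that label are. Apply one orthogonal change of the index $i$ to both families so that one matrix becomes zero, and delete that term. This preserves the tensor and the bounds (2).

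Repeat until both families are independent. The number of terms is then the rank of the tensor, which is at most the number of occurrences of label $j$. Independence also forces the remaining $U_i$ and $W_i$ to be the values at $X$ of functions in $\mathcal U_j$ and $\mathcal W_j$. By the choice of $\Omega_0$, the tensor identity holds in $\mathcal U_j\otimes\mathcal W_j$.

After padding with zeros, we have $s$ pairs of functions that satisfy (1) on $\Omega$ and (2) on $\Omega'$. Such systems of pairs in $\prod_i(\mathcal U_{j(i)}\times\mathcal W_{j(i)})$ form a nonempty closed set, which is bounded because $\Omega'\supseteq\Omega_0$. These compact sets shrink as $\Omega'$ grows, so they have a common point. That point is the required certificate. ∎

### 4.3 Eigenvectors

*Proof of Theorem 1.4.* Put $\gamma=g/3$, and subtract $\mu I$ from every sample. The new mean has norm at most $3R$.

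Let $\Omega$ consist of the matrices of norm at most $3R$ that, in some orthonormal basis, have the form
$$X=\begin{pmatrix}T_1&*\\0&T_2\end{pmatrix},\qquad\|T_1\|\le\gamma,\quad\sigma_{\min}(T_2)\ge2\gamma .$$
Let $P(X)$ be the orthogonal projector onto the first block. That block is the spectral subspace for the eigenvalues of modulus at most $\gamma$. So $P$ is well defined and $(\Omega,P)$ is a matrix problem. The shifted mean lies in $\Omega$, and its projector is $vv^\top$.

*The certificate.* We use the series solution of the Sylvester equation behind the classical perturbation bounds [10, 30]. Let $Q=I-P$ and $G(X)=0\oplus T_2^{-1}$. Then
$$G(X)X=Q(X),\qquad\|G(X)\|\le\frac1{2\gamma},\qquad\|Y^kP(Y)\|\le\gamma^k.$$
Telescoping gives
$$Q(X)ZP(Y)=\sum_{k=0}^{q-1}G(X)^{k+1}(XZ-ZY)Y^kP(Y)+G(X)^qZY^qP(Y).$$
Choose $q=\max\{1,\lceil\log_2(\gamma/\epsilon)\rceil\}$. After rescaling its two factors, term $k$ has constant $2^{-k-1}/\gamma$. The last term, given label $0$, has constant $2^{-q}/\epsilon\le1/\gamma$.

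Transposing and exchanging $X$ with $Y$ gives a similar identity for $P(X)ZQ(Y)$, in terms of $X^\top Z-ZY^\top$. Since
$$P(X)Z-ZP(Y)=P(X)ZQ(Y)-Q(X)ZP(Y),$$
we obtain a $(4/\gamma,\epsilon)$-certificate of width $2q+2$.

By Theorem 3.2, any $n'\le n$ samples let us apply a random operator $\widehat P$ with
$$\|\widehat P-vv^\top\|_{\rm v}\le\frac Cg\left(\sqrt{\frac{\mathcal V}{n'}}+\frac R{n'}\right),\tag{7}$$
while storing $O(\log n)$ vectors.

*Reaching constant overlap.* Let $r=\lceil\log_2(200\sqrt d)\rceil$. Split the first half of the stream into $r$ groups of equal size, which give independent operators $\widehat P_1,\dots,\widehat P_r$. By the assumption on $n$, their error $\delta$ in (7) satisfies $r\delta^2\le10^{-5}$.

Draw $w_0$ uniformly from the unit sphere and compute $w_t=\widehat P_tw_{t-1}$. For the analysis, also put $u_r=v$ and $u_{t-1}=\widehat P_t^\top u_t$. Both $w_{t-1}$ and $u_t$ are independent of $\widehat P_t$. By Markov's inequality, with probability at least $1-800r\delta^2\ge0.99$, all $t$ satisfy
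$$\|w_t-vv^\top w_{t-1}\|\le\tfrac1{20}\|w_{t-1}\|,\qquad\|u_{t-1}-vv^\top u_t\|\le\tfrac1{20}\|u_t\|.$$
Since $w_0$ is independent of $u_0$, we also have $|u_0^\top w_0|\ge\|u_0\|/(100\sqrt d)$ with probability at least $0.99$. Assume both events.

Call $|v^\top x|/\|x\|$ the overlap of $x$. A step in either sequence takes overlap at least $1/4$ to overlap at least $2/3$. Hence every $u_t$ has overlap at least $2/3$, and $\|u_{t-1}\|\ge0.6\|u_t\|$. It follows that
$$\|w_r\|\ge|v^\top w_r|=|u_0^\top w_0|\ge\frac{0.6^r}{100\sqrt d}>0.3^r .$$
A step from overlap below $1/4$ multiplies the norm by at most $0.3$. So some $w_t$ has overlap at least $1/4$, and then so does $w_r$.

*The last step.* Use the second half of the stream to apply one more operator to $w_r$. Let $\delta'$ be its error in (7). With probability at least $15/16$, the result $w$ satisfies $\|w-vv^\top w_r\|\le4\delta'\|w_r\|$. This gives $\sin(w,v)\le16\delta'$, and the total failure probability is below $1/4$. ∎

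### 4.4 Functions of a symmetric matrix

**Theorem 4.2.** Let $\Omega$ consist of the symmetric matrices with spectrum in a set $\Lambda\subseteq[-R,R]$, and let $F(X)=f(X)$ for a function $f:\Lambda\to\mathbb R$. Let $0<\epsilon\le R$ and $n\ge\max\{\mathcal V/\epsilon^2,R/\epsilon\}$.

1. For every $f$, one pass achieves error $C\omega(\epsilon)$ with $O(R/\epsilon)$ vectors.
2. If $\Lambda=\{a:\gamma\le|a|\le R\}$ and $f=\mathbf 1_{a>0}$, one pass achieves error $C\epsilon/\gamma$ with $O(\log(2R/\gamma)\log(2+\gamma/\epsilon))$ vectors.

After a shift, the second part is projection onto the top $k$ principal components, for any $k$.

*Proof.* It suffices to give certificates for scalars $a,c\in\Lambda$. They extend to matrices by functional calculus, as one checks by taking $Z$ to be an outer product of eigenvectors.

For the first part, let $\Lambda'\subseteq\Lambda$ be an $\epsilon$-net of size $O(R/\epsilon)$. On $\Lambda'$, Theorem 4.1 gives
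$$f(a)-f(c)=(a-c)\langle u_1(a),w_1(c)\rangle+\epsilon\langle u_0(a),w_0(c)\rangle,$$
with $\|u_i\|\le L=\frac54\omega(\epsilon)/\epsilon$ and $\|w_i\|\le1$. By projecting onto the span of the $w_i(c)$, we may take these vectors to have dimension at most $|\Lambda'|$.

For general $a,c\in\Lambda$, let $a',c'$ be their nearest net points, and put $h_i=\langle u_i(a'),w_i(c')\rangle$. Then
$$f(a)-f(c)=(a-c)h_1+\epsilon\left[h_0+\frac{a'-a}\epsilon h_1+h_1\frac{c-c'}\epsilon+\frac{f(a)-f(a')}\epsilon+\frac{f(c')-f(c)}\epsilon\right].$$
Each of the six groups has constant at most $L$. This is a $(6L,\epsilon)$-certificate of width $O(R/\epsilon)$.

For the second part we use the rational functions of the alternating direction method [25]. Given $p_1,\dots,p_q>0$, put
$$r_k(a)=\prod_{i\le k}\frac{a-p_i}{a+p_i},\qquad\varphi_k(a)=\frac{\sqrt{2p_k}}{a+p_k}\,r_{k-1}(a).$$
For $a,c>0$, telescoping gives
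$$1=(a+c)\sum_{k\le q}\varphi_k(a)\varphi_k(c)+r_q(a)r_q(c).\tag{8}$$
Taking $a=c$ shows that $\sum_k\varphi_k(a)^2\le1/(2\gamma)$ on $[\gamma,R]$.

Let the $p_i$ run through $\gamma,2\gamma,4\gamma,\dots$ up to $R$, each repeated $O(\log(2+\gamma/\epsilon))$ times. Every $a\in[\gamma,R]$ has $|a-p|/(a+p)\le1/3$ for one of these values $p$. Hence $r_q(a)^2\le\epsilon/\gamma$.

Now apply (8) at $|a|,|c|$ to each term of $f(a)-f(c)=\mathbf 1_{a>0>c}-\mathbf 1_{c>0>a}$. This gives a $(3/\gamma,\epsilon)$-certificate of width $2q+2$. In both parts, Theorem 3.2 completes the proof. ∎

### 4.5 The exponential factor

A *span algorithm* starts from $b$. It may form linear combinations of vectors it has already computed, and multiply them by sample matrices or their transposes. Its coefficients may be random and may depend on the data in any way. The algorithms of Theorems 1.2 and 1.3 are span algorithms. The next result adapts Nisan's rank argument for palindromes [24].

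**Proposition 4.3.** For every $k\ge1$ there is a matrix problem with $m=2$, $R=1$ and $\omega(\epsilon)\le3k\epsilon$ on which every span algorithm with error at most $1/2$ uses at least $\frac34 2^k$ products. This holds even for noiseless samples.

For $\mathcal V=1$, Theorem 1.2 reaches error $1/2$ on this problem with $\epsilon=\Theta(1/k)$ and $n=O(k^2)$. Any span algorithm that does so needs $2^{\Omega(1/\epsilon)}$ products per sample.

*Proof.* Let $\Omega=\{(X_1,X_2):\|[X_1\ X_2]\|\le1\}$. Define $F_0=I$ and
$$F_k=\frac{X_1F_{k-1}X_1+X_2F_{k-1}X_2}{\sqrt2}=[X_1\ X_2]\,(I_2\otimes F_{k-1})\,\frac1{\sqrt2}\binom{X_1}{X_2}.$$
By induction all three factors are contractions, and $F_k$ is $(1+\sqrt2)k$-Lipschitz.

Take an orthonormal basis $e_w$ indexed by words over $\{1,2\}$ of length at most $2k$. Let $\Sigma_je_w=e_{jw}$, with value zero when $|w|=2k$, and let $b=e_\emptyset$. Then $\Sigma\in\Omega$. Arrange the coordinates $z_{uw}$ with $|u|=|w|=k$ as a $2^k\times2^k$ matrix. For $z=F_k(\Sigma)b$, this matrix is $2^{-k/2}$ times a permutation matrix.

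Consider the span of the rows $(z_{uw})_{|w|=k}$, over all words $u$ with $|u|\le k$ and all vectors $z$ computed so far. It starts at zero. Linear combinations and products with $\Sigma_j^\top$ do not enlarge it. A product with $\Sigma_j$ adds at most the one row with $u=\emptyset$.

After $q$ products, the matrix of the output therefore has rank at most $q$. Its squared Frobenius distance from the target is at least $1-q/2^k$. ∎

## 5 Bounding the Convergence of Algorithm 1

We first bound the growth of a random product whose mean stays bounded. The argument is a second-moment recursion in the style of [9, 11, 18].

**Lemma 5.1.** Let $M_t=T_t+E_t$ be independent square matrices, where $T_t$ is deterministic, $\mathbb EE_t=0$ and $\|E_t\|_{\rm v}\le\sigma$. Suppose every product $T_tT_{t-1}\cdots T_u$ has norm at most $c$, where $c\ge1$. Then $B_t=M_t\cdots M_1$ satisfies
$$\|B_t\|_{\rm v}^2\le c^2(1+c^2\sigma^2)^t .$$

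*Proof.* With $B_0=I$, we have
$$B_t=T_t\cdots T_1+\sum_{u=1}^tT_t\cdots T_{u+1}E_uB_{u-1}.$$
For fixed $t$, the summands are martingale differences in $u$. Lemma 2.1 gives
$$\|B_t\|_{\rm v}^2\le c^2+c^2\sigma^2\sum_{u<t}\|B_u\|_{\rm v}^2,$$
and the claim follows by induction. ∎

Next we show that the noiseless iteration is stable.

**Lemma 5.2.** Let $\|N\|\le1$. Every product in which the maps
$$(e,y)\mapsto(e,\ y+Ne)\qquad\text{and}\qquad(e,y)\mapsto(e-N^\top y,\ y)$$
alternate has norm at most $7$.

*Proof.* Put $\Phi(e,y)=\|e\|^2+\|y\|^2+\langle y,Ne\rangle$. If $y'=y+Ne$ and $e'=e-N^\top y'$, then
$$\Phi(e',y')=\langle e',e\rangle+\|y'\|^2=\|e\|^2+\langle y',y\rangle=\Phi(e,y).$$
The form $\Phi$ lies between $\frac12$ and $\frac32$ times the squared Euclidean norm. Hence any number of complete steps has norm at most $\sqrt3$. There is at most one extra half step at each end, and each has norm at most $2$. The total is at most $4\sqrt3<7$. ∎

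*Proof of Theorem 3.2.* The resource bounds can be read off from the algorithm. We have $\|\mathcal L(\Sigma)\|\le\sqrt2R$. Let $Z_*$ be given by Lemma 3.1 for $X=\Sigma$. Since $\zeta\perp\mathcal S$, we have $z_0=(I-\Pi)Z_*b$.

If $K=0$, then $R<2\epsilon$, and (3) gives $\|\widehat F-F(\Sigma)\|\le\sqrt2L(\sqrt2R+\epsilon)=O(L\epsilon)$. So assume $K\ge1$. Then
$$\frac R{4\epsilon}\le K\le\frac R{2\epsilon}\le\frac n2,$$
and each batch has at least $n/(4K)$ samples.

Put $\Xi_t=\mathcal L(\bar A^{(t)})-\mathcal L(\Sigma)$. These matrices are independent and have mean zero. Apart from zero columns, $\Xi_t$ is block diagonal with blocks $\bar A^{(t)}_{j(i)}-\Sigma_{j(i)}$. Therefore
$$\|\Xi_t\|_{\rm v}^2\le\frac{4K\mathcal V}n\le4K\epsilon^2.\tag{9}$$
In particular, this bound does not depend on the width $s$.

*The iterates stay bounded.* Let $e_t=z_t-Z_*b$, which lies in the range of $\Pi$. Let $N=\eta\mathcal L(\Sigma)\Pi$, so that $\|N\|\le1$. Since $\mathcal L(\Sigma)Z_*=0$, the updates read
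$$y_t=y_{t-1}+Ne_{t-1}+\eta\,\Xi_{2t-1}(e_{t-1}+Z_*b),$$
$$e_t=e_{t-1}-N^\top y_t-\eta\,\Pi\,\Xi_{2t}^\top y_t .$$

Thus the triple $(e,y,b)$ evolves by $2K$ independent random linear maps. Their means are the maps of Lemma 5.2, extended by the identity on $b$. By (9) and $\|Z_*\|\le\sqrt2$, their centered parts satisfy the hypothesis of Lemma 5.1 with
$$\sigma^2=3\eta^2\cdot4K\epsilon^2=\frac{3K\epsilon^2}{R^2}\le\frac3{4K}.$$
The initial triple $(-\Pi Z_*b,0,b)$ is the image of $b$ under a map of norm at most $\sqrt3$. Write $z_t=\mathbf Z_tb$ and $y_t=\mathbf Y_tb$. Lemma 5.1 gives
$$\|\mathbf Z_t\|_{\rm v}+\|\mathbf Y_t\|_{\rm v}=O(1)\qquad(0\le t\le K).\tag{10}$$

*The average has a small residual.* Let $\bar{\mathbf Z}=\frac1K\sum_{t<K}\mathbf Z_t$. Summing the updates of $y_t$ gives
$$\mathcal L(\Sigma)\bar{\mathbf Z}=\frac{\mathbf Y_K}{\eta K}-\frac1K\sum_{t=1}^K\Xi_{2t-1}\mathbf Z_{t-1}.$$
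By (10), the first term has $\|\cdot\|_{\rm v}$-norm $O(R/K)=O(\epsilon)$. The sum consists of martingale differences, because $\Xi_{2t-1}$ is independent of the earlier batches. By Lemma 2.1, (9) and (10), the second term has squared norm $O(K^{-2}\cdot K\cdot K\epsilon^2)=O(\epsilon^2)$.

*Conclusion.* Every $z_t$ lies in the affine space $\mathcal Z_b$, so $\bar z$ does too. By (3) and $\|U(\Sigma)\|\le L$,
$$\|\widehat F-F(\Sigma)\|_{\rm v}\le L\big(\|\mathcal L(\Sigma)\bar{\mathbf Z}\|_{\rm v}+\epsilon\|\bar{\mathbf Z}\|_{\rm v}\big)=O(L\epsilon).\qquad∎$$

## 6 Conclusion and Future Work

Under the variance assumption of matrix Bernstein, and for $n\ge R^2/\mathcal V$, the minimax error of every matrix problem equals its modulus of continuity at $\sqrt{\mathcal V/n}$, up to an absolute constant. A single pass attains this error. The space it needs is controlled by the length of an identity that proves the perturbation bound. Several questions remain.

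- **Finding certificates.** Theorems 1.2 and 1.3 are existence results. For which descriptions of $\Omega$ can a near-optimal certificate be computed efficiently?
- **Optimal width.** Proposition 4.3 concerns span algorithms. It would be useful to have a criterion for polylogarithmic width, together with lower bounds that hold for arbitrary algorithms with bounded memory.
- **Adaptivity.** Our algorithms are given $\mathcal V$, $R$ and the promise $\Omega$. Can one algorithm adapt to the conditioning of the unknown $\Sigma$?
- **Relative noise.** Sample covariances fluctuate less in directions of small variance. An analogue of Theorem 1.2 for relative perturbation bounds would capture this.
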